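\documentclass[10pt,a4paper]{article}
\usepackage[a4paper,hmargin=32mm,vmargin=34mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}
\allowdisplaybreaks
\setlist[enumerate]{label=\textup{(\alph*)},itemsep=0.3ex}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rg}{\mathbb{G}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\qcn}[1][\gamma]{\omega^{(#1)}}
\newcommand{\gc}{\gamma_{\mathrm{c}}}
\newcommand{\pmax}{p_{\textup{max}}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1:}\ }

\title{What one quasi-clique number says about another\\ in dense inhomogeneous random graphs}
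\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quasi-clique number $\qcn(G)$ is the largest order of a subgraph of $G$ with edge density at least $\gamma$. We ask how its first-order asymptotics at different values of $\gamma$ are related when $G$ is sampled from an unknown measurable kernel, bounded away from $0$ and $1$. We prove that, among all such random graphs with a given clique number, the Erd\H{o}s-R\'{e}nyi graph has the smallest quasi-clique number for every $\gamma$, and that every larger value occurs. More generally, the edge probability that makes the Erd\H{o}s-R\'{e}nyi formula correct at density $\gamma$ decreases strictly in $\gamma$ until it reaches the largest diagonal value of the kernel, if it ever does, and is constant from then on. For two densities $\gamma_1<\gamma_2$, this monotonicity is the only constraint if and only if $[\gamma_1,\gamma_2)$ contains a Tur\'{a}n density $1-1/r$. For $\gamma_2\le 1/2$ we also determine all possible pairs, and there the second constraint comes from random bipartite graphs.
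\end{abstract}

\section{Introduction}
For a simple graph $G=(V,E)$ and a set $S\subseteq V$, write $e(S)$ for the number of edges with both ends in $S$. The set $S$ is a \emph{clique} if $e(S)=\binom{|S|}{2}$, and a \emph{$\gamma$-quasi-clique} if $e(S)\ge\gamma\binom{|S|}{2}$ \cite{Abello}. Quasi-cliques model communities in which some edges may be missing. Since there is no canonical choice of $\gamma$, a graph comes with a whole family of quasi-clique numbers $\qcn(G)$, the orders of its largest $\gamma$-quasi-cliques.

In a dense Erd\H{o}s-R\'{e}nyi graph this family is well understood. The clique number was found in \cite{GM,Matula}, and the quasi-clique number by Balister, Bollob\'{a}s, Sahasrabudhe and Veremyev \cite{BBSV}. For inhomogeneous random graphs, Dole\v{z}al, Hladk\'{y} and M\'{a}th\'{e} \cite{DHM} determined the clique number to first order for every kernel bounded away from zero, and finer results are available for rank-1 kernels \cite{BCH}. Bogerd \cite{Bogerd} treated quasi-cliques for continuous kernels whose maximum $\pmax$ lies on the diagonal. He showed that the Erd\H{o}s-R\'{e}nyi formula with edge probability $\pmax$ then holds for all $\gamma>\pmax$. His coupling was developed further by Bet, Bogerd and Jacquier \cite{BBJ}, who explain why it needs the maximum to be on the diagonal.

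In the setting of \cite{Bogerd} the family $\qcn(G)$ therefore has one degree of freedom, and the clique number determines all its other members. We ask what is left of this when the assumptions on the shape of the kernel are dropped. \emph{Given one quasi-clique number, which values can another one take?} We have not found this question in the literature.

It turns out that one half of Bogerd's formula survives for every kernel bounded away from $0$ and $1$: an Erd\H{o}s-R\'{e}nyi graph fitted at one density gives a lower bound on the quasi-clique number at every smaller density. No such bound holds for general graphs, as a clique of order $2\log_2 n$ together with isolated vertices shows. Whether there is also an upper bound depends on the position of the two densities relative to the Tur\'{a}n densities $1/2,2/3,3/4,\dots$. The case of equality shows that, as $\gamma$ grows, the largest quasi-cliques pass from an inhomogeneous to a homogeneous part of the graph at most once.

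\section{Model and results}
In this paper a \emph{kernel} is a symmetric measurable function $\kappa:[0,1]^2\to[\eta,1-\eta]$, where $\eta>0$ may depend on $\kappa$. This includes all continuous kernels and all stochastic block models with values in $(0,1)$. The random graph $G\sim\rg(n,\kappa)$ has vertex set $[n]$ and independent weights $W_i\sim\text{Unif}(0,1)$. Given the weights, each edge $ij$ is present independently with probability $p_{ij}\coloneqq\kappa(W_i,W_j)$. The kernel and the densities $\gamma$ are fixed as $n\to\infty$. We write
\[
D(u,w)\coloneqq u\log\frac{u}{w}+(1-u)\log\frac{1-u}{1-w}\,,\qquad 0\log 0\coloneqq0\,.
\]
The results of \cite{BBSV,Matula} give $\qcn(G)/\log n\to 2/D(\gamma,p)$ in probability when $\kappa\equiv p<\gamma$.

Two parameters of the kernel will appear:
\begin{equation}\label{eq:parameters}
\gc\coloneqq\sup_h\iint\kappa(x,y)h(x)h(y)\dd x\dd y\,,\qquad
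p_*\coloneqq\inf_{m\ge2}\ \operatorname*{ess\,sup}_{x\in[0,1]^m}\ \min_{i\ne j}\kappa(x_i,x_j)\,,
\end{equation}
where $h$ ranges over probability densities on $[0,1]$. The number $p_*$ is the largest diagonal value of $\kappa$, defined in a way that ignores null sets. By the pigeonhole principle it equals $\max_x\kappa(x,x)$ for a continuous kernel, and the largest within-block probability for a block model.

Our main result describes the edge probability that has to be put into the Erd\H{o}s-R\'{e}nyi formula to make it correct.

\begin{theorem}\label{thm:monotone}
For every kernel $\kappa$ there is a continuous function $p:(\gc,1]\to[p_*,\gc]$ such that, for every $\gamma\in(\gc,1]$,
\begin{equation}\label{eq:effective}
\frac{\qcn(G)}{\log n}\to\frac{2}{D(\gamma,p(\gamma))}\qquad\text{in probability.}
\end{equation}
This function is non-increasing, and $p(\gamma)\to\gc$ as $\gamma\downarrow\gc$. Moreover, there is a $\gamma_*\in[\gc,1]$ such that $p$ is strictly decreasing on $(\gc,\gamma_*]$ and equal to $p_*$ on $(\gamma_*,1]$.
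\end{theorem}

Since $\qcn(G)$ is monotone in $\gamma$, it follows that $\qcn(G)/\log n\to\infty$ for $\gamma\le\gc$. Thus the theorem covers the whole logarithmic regime.

Next we ask whether monotonicity is the only constraint. Fix $0<\gamma_1<\gamma_2\le1$. Call a pair $(p_1,p_2)\in(0,\gamma_1)\times(0,\gamma_2)$ \emph{attainable} if some kernel with $\gc<\gamma_1$ has $p(\gamma_1)=p_1$ and $p(\gamma_2)=p_2$. When $\gamma_i\le1/2$, define $q_i\in(0,2\gamma_i)$ by
\begin{equation}\label{eq:q}
\tfrac12D(2\gamma_i,q_i)=D(\gamma_i,p_i)\,.
\end{equation}
This amounts to fitting a random bipartite graph, in which a balanced set of density $\gamma_i$ needs density $2\gamma_i$ between its two sides. Exactly one of the following three cases applies.

\begin{theorem}\label{thm:pairs}
Let $0<\gamma_1<\gamma_2\le1$.
\begin{enumerate}
\item If $\gamma_1\le1-1/r<\gamma_2$ for some integer $r\ge2$, then $(p_1,p_2)$ is attainable if and only if $p_1\ge p_2$.
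\item If $\gamma_2\le1/2$, then $(p_1,p_2)$ is attainable if and only if $p_1\ge p_2$ and $q_1<q_2$.
\item If $1-1/r<\gamma_1<\gamma_2\le1-1/(r+1)$ for some integer $r\ge2$, then every attainable pair satisfies $p_1\ge p_2$ and
\[
D(\gamma_2,p_2)\le\frac{D(\gamma_1,p_1)+\log2}{\gamma_1-(1-1/r)}\,.
\]
\end{enumerate}
In particular, the condition $p_1\ge p_2$ is sufficient only in case \textup{(a)}.
\end{theorem}

Case (a) always applies when $\gamma_2=1$. So we can say exactly what the clique number reveals about a quasi-clique number.

\begin{corollary}\label{cor:clique}
Let $0<p_0<\gamma<1$, and let $\kappa$ be a kernel for which $\qcn[1](G)/\log n\to2/\log(1/p_0)$ in probability. Then $\qcn(G)/\log n$ converges in probability to a value in $[2/D(\gamma,p_0),\infty]$. Every value in this interval occurs for some such kernel.
\end{corollary}

The point $\gamma_*$ marks a change in the structure of the largest quasi-cliques. For $S\subseteq[n]$ and $z\in[0,1]$, let $d(S,z)\coloneqq|S|^{-2}\sum_{i\ne j\in S}|p_{ij}-z|$.

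\begin{theorem}\label{thm:structure}
Let $\kappa$ be a kernel and let $\gc<\gamma<1$.
\begin{enumerate}
\item If $\gamma>\gamma_*$ then, for every $\epsilon>0$, with probability tending to one every largest $\gamma$-quasi-clique $S$ has $d(S,p_*)\le\epsilon$.
\item If $\gamma<\gamma_*$ then, for some $\epsilon>0$, with probability tending to one every largest $\gamma$-quasi-clique $S$ has $\min_zd(S,z)\ge\epsilon$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:monotone} contains the theorem of \cite{Bogerd}, whose assumptions give $p_*=\gc=\pmax$. It also gives a converse. If the formula with $\pmax\coloneqq\operatorname{ess\,sup}\kappa$ holds at a single $\gamma>\pmax$, then $p$ is constant on $(\gc,\gamma]$, and so $p_*=\pmax$. More generally, if one edge probability fits two different densities, then it equals $p_*$ and it fits all larger densities.

All three positions of $\gamma_*$ occur. We have $\gamma_*=\gc$ exactly when $\gc=p_*$. For two blocks with probability $a$ inside and $b>a$ between them, the formula of \cite{DHM}, recalled in \eqref{eq:DHM}, gives $p(1)=\sqrt{ab}>p_*$. So $\gamma_*=1$, and $p$ decreases strictly from the arithmetic to the geometric mean of $a$ and $b$. Finally, consider three blocks with probability matrix
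\[
\begin{pmatrix}1/2&1/2&1/2\\1/2&1/5&9/10\\1/2&9/10&1/5\end{pmatrix},
\qquad\text{so that}\quad p_*=\tfrac12\,,\quad\gc=\tfrac{11}{20}\,.
\]
For $t\ge10/7$ we have $(1+t/5)(1+9t/10)\le(1+t/2)^2$, and hence $\E[(1+t)^{e(S)}]\le(1+t/2)^{|S|^2/2+O(|S|)}$. Markov's inequality with $1+t=\gamma/(1-\gamma)$ and a union bound give $p(\gamma)\le1/2$ for $17/24\le\gamma<1$. Thus $\gc<\gamma_*\le17/24$.

The bound $p(\gamma)\le\gc$ is in the spirit of Hoeffding's theorem \cite{Hoeffding} that, for a given mean, identical Bernoulli trials have the heaviest tails. Our comparison between two densities requires more than a tail bound, because we must produce a quasi-clique, and all of its subsets have to be likely enough to appear. We do not determine the exact attainable set in case (c) of Theorem~\ref{thm:pairs}, and we do not treat kernels that approach $0$ or $1$.

\section{Proofs}
We first express the quasi-clique number through an allocation problem in which each vertex has an entropy budget to spend on its edges. Sharing the cost of an edge between its endpoints is an idea from load balancing and densest subgraph problems \cite{Hajek,AS}. Theorem~\ref{thm:monotone} is then proved by scaling all expenditures down, using a concavity property of $D$. Theorem~\ref{thm:pairs}(b) is proved by increasing them. An event holds \emph{with high probability} if its probability tends to one.

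\subsection{An allocation problem}
Put $L\coloneqq\log(1/\eta)$. As in \cite{DHM}, we redefine $\kappa$ to be $\eta$ on the null set where it is not approximately continuous. This changes neither the law of $G$ nor \eqref{eq:parameters}. With $I_\delta(x)\coloneqq[x-\delta,x+\delta]\cap[0,1]$, it ensures that for \emph{all} $x,y$ and $\epsilon>0$,
\begin{equation}\label{eq:density}
\kappa\ge\kappa(x,y)-\epsilon\ \text{ on a proportion $1-o(1)$ of $I_\delta(x)\times I_\delta(y)$, as $\delta\downarrow0$.}
\end{equation}
Hence the essential supremum in \eqref{eq:parameters} is an ordinary supremum. Also, for continuous increasing $f$,
\begin{equation}\label{eq:atoms}
\sup_{m,x,\mu}\sum_{i,j\in[m]}\mu_i\mu_jf(\kappa(x_i,x_j))=\sup_h\iint f(\kappa(x,y))h(x)h(y)\dd x\dd y\,,
\end{equation}
where $\mu$ ranges over probability vectors. For one inequality, spread the mass $\mu_i$ over $I_\delta(x_i)$. For the other, sample many points from $h$.

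For $w\in(0,1)$ and $c\ge0$, let
\[
F(w,c)\coloneqq\max\{u\in[w,1]:D(u,w)\le c\}\,,\qquad
\lambda(w,c)\coloneqq\log\frac{F(w,c)(1-w)}{w(1-F(w,c))}\in[0,\infty]\,.
\]
Thus $\lambda=0$ exactly when $c=0$, and $\lambda=\infty$ exactly when $c\ge\log(1/w)$. The function $F$ is continuous and increasing in both arguments, strictly so while $F<1$. It is concave in $c$, with $\partial_cF=1/\lambda$. For $u\in(0,1]$ and $c>0$, let $P(u,c)$ be the unique $w\in(0,u)$ with $D(u,w)=c$. Then $P$ is continuous. For $u<1$ it is smooth, and implicit differentiation gives
\begin{equation}\label{eq:P}
\partial_uP>0\,,\qquad\partial_cP=-\,\partial_uP/\lambda(P,c)\,.
\end{equation}

A \emph{plan with budget $B\ge0$} consists of points $x_1,\dots,x_m\in[0,1]$, not necessarily distinct, a probability vector $\mu$ on $[m]$, and numbers $c_{ij}\ge0$ such that
\[
\sum_{j\in[m]}\mu_jc_{ij}\le B\qquad\text{for every }i\in[m]\,.
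\]
The matrix $(c_{ij})$ need not be symmetric. We write
\[
w_{ij}\coloneqq\kappa(x_i,x_j)\,,\quad\bar c_{ij}\coloneqq\tfrac12(c_{ij}+c_{ji})\,,\quad
u_{ij}\coloneqq F(w_{ij},\bar c_{ij})\,,\quad\lambda_{ij}\coloneqq\lambda(w_{ij},\bar c_{ij})\,,
\]
and note that $\sum_{i,j}\mu_i\mu_j\bar c_{ij}\le B$. The \emph{density} of the plan is $\sum_{i,j}\mu_i\mu_ju_{ij}$. Let $\Gamma(B)$ be the supremum of the densities of plans with budget $B$.

We have $\Gamma(0)=\gc$ by \eqref{eq:atoms}, and $\Gamma(L)=1$. Concavity and Pinsker's inequality give $F(w,c+t)-F(w,c)\le\sqrt{t/2}$. Rescaling $(c_{ij})$ and using Jensen's inequality, we get
\begin{equation}\label{eq:holder}
0\le\Gamma(B+t)-\Gamma(B)\le\sqrt{t/2}\qquad\text{for }t\ge0\,.
\end{equation}
Replacing $c_{ij}$ by $(1-t)c_{ij}+tL$ gives $\Gamma((1-t)B+tL)\ge(1-t)\Gamma(B)+t$ for $t\in[0,1]$. So $\Gamma$ increases strictly until it reaches $1$, and
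\[
J(\gamma)\coloneqq\min\{B\ge0:\Gamma(B)\ge\gamma\}
\]
is continuous and strictly increasing on $[\gc,1]$, with $J(\gc)=0$.

\begin{lemma}\label{lem:optimal}
Fix the points $x_i$, a vector $\mu$ with positive entries, and $B>0$. The density has a maximizer $(c_{ij})$, and all maximizers have the same matrix $(u_{ij})$. For a maximizer and $t\in(0,\infty)$, let $A_t\coloneqq\{i:\min_j\lambda_{ij}\le t\}$. Then:
\begin{enumerate}
\item all $\lambda_{ij}$ are positive, and $\lambda_{ij}\le t$ if and only if $i,j\in A_t$;
\item if $i\in A_t$, then $c_{ij}=0$ for all $j\notin A_t$, and $\sum_{j\in A_t}\mu_jc_{ij}=B$.
\end{enumerate}
\end{lemma}

\begin{proof}
A maximizer exists by compactness. The concave function $F(w,\cdot)$ is affine only on intervals where it is constant. So two maximizers with different matrices $(u_{ij})$ would be beaten by their average.

Put $\lambda_i\coloneqq\min_j\lambda_{ij}$. The derivative of the density with respect to the expenditure $\mu_jc_{ij}$ is $\mu_i/\lambda_{ij}\in[0,\infty]$. Moving expenditure within row $i$ shows that $c_{ij}>0$ implies $\lambda_{ij}=\lambda_i$. Also, if $\lambda_i<\infty$ then row $i$ spends its whole budget, so some $c_{ij}$ is positive and $\lambda_i=\lambda_{ij}>0$. Hence all $\lambda_{ij}$ are positive, which means that $c_{ij}>0$ or $c_{ji}>0$ for every pair. It follows that $\lambda_{ij}=\max(\lambda_i,\lambda_j)$, and both claims follow.
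\end{proof}

\begin{proposition}\label{prop:limit}
Let $\ell\coloneqq\log n+\log\log n$. With high probability, every nonempty $S\subseteq[n]$ admits a plan with points $(W_i)_{i\in S}$, uniform $\mu$, budget $2\ell/|S|$, and density at least $2e(S)/|S|^2$. Furthermore, $\qcn(G)/\log n\to2/J(\gamma)$ in probability for every $\gamma\in(\gc,1]$.
\end{proposition}

\begin{proof}
We prove the first claim together with the upper bound on $\qcn(G)$.

\step{Upper bound}
Condition on the weights, and let $X_{ij}$ be the edge indicators. Let $u^S$ be the optimal matrix of Lemma~\ref{lem:optimal} for the points $(W_i)_{i\in S}$, uniform $\mu$ and budget $2\ell/|S|$. That is, we maximize $\sum_{i,j\in S}u_{ij}$ subject to $\sum_{j\in S}c_{ij}\le2\ell$ for all $i\in S$. The likelihood ratio
\[
R_S\coloneqq\prod_{i<j\in S}\biggl(\frac{u^S_{ij}}{p_{ij}}\biggr)^{X_{ij}}\biggl(\frac{1-u^S_{ij}}{1-p_{ij}}\biggr)^{1-X_{ij}},\qquad 0^0\coloneqq1\,,
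\]
has mean one. By Markov's inequality and a union bound,
\begin{equation}\label{eq:good}
\log R_A\le(\ell-L)|A|\qquad\text{for all nonempty }A\subseteq[n]\,,
\end{equation}
except with probability at most $(1+\e^{L-\ell})^n-1\to0$.

Assume \eqref{eq:good}. Fix $S$, a maximizer $(c_{ij})$ for $S$, and $t$ such that $A\coloneqq A_t$ is nonempty. By Lemma~\ref{lem:optimal}(b), the rows in $A$ spend nothing outside $A$. So the restriction of $(c_{ij})$ to $A\times A$ is a maximizer for $A$, since otherwise we could replace it by a better one. Hence $u^A$ is the restriction of $u=u^S$. On $A\times A$ all $\lambda_{ij}$ are finite, so $D(u_{ij},p_{ij})=\bar c_{ij}\le L$ there, and
\[
\log R_A=\sum_{i<j\in A}\bigl(\lambda_{ij}(X_{ij}-u_{ij})+\bar c_{ij}\bigr)\,,\qquad
\sum_{i<j\in A}\bar c_{ij}=\ell|A|-\frac12\sum_{i\in A}c_{ii}\ge(\ell-L)|A|\,.
\]
By \eqref{eq:good} and Lemma~\ref{lem:optimal}(a), we conclude that
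\[
\sum_{i<j\in S}\mathbf 1\{\lambda_{ij}\le t\}\,\lambda_{ij}(X_{ij}-u_{ij})\le0\qquad\text{for all }t\in(0,\infty)\,.
\]
Integrating against $t^{-2}\dd t$ shows that the sum of $X_{ij}-u_{ij}$ over the pairs with $\lambda_{ij}<\infty$ is at most zero. The remaining pairs have $u_{ij}=1$. Therefore $e(S)\le\sum_{i<j\in S}u_{ij}$, which is the first claim.

In particular, a $\gamma$-quasi-clique of order $k$ forces $\Gamma(2\ell/k)\ge\gamma(1-1/k)$. For fixed $B\in(0,J(\gamma))$ we have $\Gamma(B)<\gamma$, so for large $n$ this excludes all $k\ge2\log(n)/B$.

\step{Lower bound for $\gamma<1$}
We combine a coupling as in \cite{Bogerd} with a truncated second moment of a likelihood ratio, a device used in \cite{AV}. Fix $B>J(\gamma)$ and $\zeta\in(0,1/3)$, and put $k\coloneqq\lfloor2(1-3\zeta)\log(n)/B\rfloor$. Choose a plan with budget $B$ and density greater than $\gamma$. For small $\epsilon\in(0,\eta)$, the numbers $w'_{ij}\coloneqq w_{ij}-\epsilon$ and $u'_{ij}\coloneqq F(w'_{ij},\bar c_{ij})$ satisfy $\sum_{i,j}\mu_i\mu_ju'_{ij}>\gamma+3\epsilon$. By \eqref{eq:density}, there are intervals $I_i\ni x_i$ such that $\kappa\ge w'_{ij}$ on all but a proportion $\epsilon$ of each $I_i\times I_j$.

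Split $[n]$ into $m$ nearly equal groups, and let $V_i$ consist of the vertices in group $i$ whose weight lies in $I_i$. Condition on these sets, which with high probability all have linear size. Realize the edges of $G$ as the events $U_{vv'}\le p_{vv'}$, with independent uniform variables $U_{vv'}$. Let $H$ be the graph joining $v\in V_i$ and $v'\in V_j$ when $U_{vv'}\le w'_{ij}$.

Give each $s\in[k]$ a type $i(s)\in[m]$, using type $i$ a total of $\mu_ik+O(1)$ times. Choose disjoint sets $Q_s\subseteq V_{i(s)}$ of size $M\coloneqq\lfloor n/\log^2n\rfloor$. Each $\sigma\in\prod_sQ_s$ induces a graph $H_\sigma$ on $[k]$ whose edges are independent with probabilities $w'_{i(s)i(s')}$. Let $\P'$ be the law in which these probabilities are replaced by $u'_{i(s)i(s')}$. For $A\subseteq[k]$, let $\Lambda_A$ be the likelihood ratio of $\P'$ to the original law on the pairs inside $A$. Call a graph on $[k]$ \emph{good} if it has at least $(\gamma+2\epsilon)\binom k2$ edges and $\Lambda_A\le n^{(1-\zeta)|A|}$ for all $A$.

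Under $\P'$, the variable $\log\Lambda_A$ is a sum of $\binom{|A|}2$ independent, uniformly bounded terms. For large $n$, its mean is at most
\[
\frac12\sum_{s\in A}\sum_{s'\in[k]}c_{i(s)i(s')}\le|A|\Bigl(\frac{kB}2+O(1)\Bigr)\le(1-2\zeta)|A|\log n\,.
\]
By Hoeffding's inequality, each of the $2^k=n^{O(1)}$ sets $A$ violates its bound with probability $\exp(-\Omega(\log^2n))$. Together with the law of large numbers for the edge count, this gives $\P'(\text{good})\to1$.

Let $Z\coloneqq M^{-k}\sum_\sigma\Lambda_{[k]}(H_\sigma)\mathbf 1\{H_\sigma\text{ is good}\}$, so that $\E Z=\P'(\text{good})\to1$. Suppose that $\sigma$ and $\sigma'$ agree exactly on $A$. In the product of their two terms, bound the factor $\Lambda_A(H_{\sigma'})$ by $n^{(1-\zeta)|A|}$ and drop the indicators. The remaining factors belong to distinct pairs of vertices and have mean one. Hence
\[
\E Z^2\le\sum_{A\subseteq[k]}M^{-|A|}n^{(1-\zeta)|A|}=\bigl(1+n^{1-\zeta}/M\bigr)^k\to1\,,
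\]
and with high probability some $H_\sigma$ is good.

Select such a $\sigma$ using only $H$. The weights of its vertices are still independent and uniform on the intervals $I_{i(s)}$. The number of its pairs whose edge probability in $G$ is below that in $H$ has mean at most $\epsilon\binom k2$ and variance $O(k^3)$. So with high probability at most $2\epsilon\binom k2$ edges of $H_\sigma$ are missing from $G$, and then $\qcn(G)\ge k$.

\step{Lower bound for $\gamma=1$}
For a kernel bounded away from $0$ and $1$, \cite[Theorem~2.5]{DHM} states that, in probability,
\begin{equation}\label{eq:DHM}
\frac{\qcn[1](G)}{\log n}\to\frac2{J_{\mathrm{cl}}}\,,\qquad
J_{\mathrm{cl}}\coloneqq\inf_h\iint\log\frac1{\kappa(x,y)}\,h(x)h(y)\dd x\dd y\,.
\end{equation}
Take plans with budget $J(1)$ and densities tending to $1$. Since $D$ is uniformly continuous on $[0,1]\times[\eta,1-\eta]$, they satisfy $\sum_{i,j}\mu_i\mu_jD(1,w_{ij})\le J(1)+o(1)$. Now \eqref{eq:atoms} with $f=\log$ gives $J_{\mathrm{cl}}\le J(1)$, as required.
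\end{proof}

\subsection{Comparison with the Erd\H{o}s-R\'{e}nyi graph}
For $u\in(0,1)$ and $c>0$, define $\psi(u,c)\coloneqq c/\lambda(P(u,c),c)$, and put $\psi(u,0)\coloneqq0$. This is the rate at which an edge probability responds to a rescaling of its cost:
\begin{equation}\label{eq:flow}
\theta\,\frac{\mathrm d}{\mathrm d\theta}F(w,\theta c)=\psi\bigl(F(w,\theta c),\theta c\bigr)\qquad\text{when }\theta>0\text{ and }\theta c<\log(1/w)\,.
\end{equation}
The next lemma is the key to Theorem~\ref{thm:monotone}.

\begin{lemma}\label{lem:concave}
The function $\psi$ is strictly concave on $(0,1)\times(0,\infty)$.
\end{lemma}

\begin{proof}
Write $w=P(u,c)$, $\lambda=\lambda(w,c)$, $\delta=u-w$, $v_0=w(1-w)$ and $v_1=u(1-u)$. Then
\begin{equation}\label{eq:g}
c=g(u,\lambda)\coloneqq\lambda u+\log\bigl(1-u+u\e^{-\lambda}\bigr)\,,
\end{equation}
and the partial derivatives of $g$ are
\[
g_\lambda=\delta\,,\quad g_u=\lambda-\frac\delta{v_1}\,,\quad g_{\lambda\lambda}=v_0\,,\quad
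g_{u\lambda}=1-\frac{v_0}{v_1}\,,\quad g_{uu}=-\frac{\delta^2}{v_1^2}\,.
\]
Move $(u,c)$ along a line at constant nonzero velocity, and denote derivatives by dots. From \eqref{eq:g} we get $\dot c=g_u\dot u+\delta\dot\lambda$ and $-\delta\ddot\lambda=g_{uu}\dot u^2+2g_{u\lambda}\dot u\dot\lambda+v_0\dot\lambda^2$. Substituting these into the second derivative of $\psi=c/\lambda$ yields
\begin{equation}\label{eq:hessian}
\frac{\delta\lambda^2}c\,\ddot\psi=-\frac{\delta^2}{v_1^2}\dot u^2+2\Bigl(g_{u\lambda}-\frac{\delta g_u}c\Bigr)\dot u\dot\lambda+\Bigl(v_0+\frac{2\delta}\lambda-\frac{2\delta^2}c\Bigr)\dot\lambda^2\,.
\end{equation}

To find the sign of this form, let $Y$ have the probability density $1/(\lambda y(1-y))$ on $[w,u]$. Put $T\coloneqq(Y-w)/\delta$, $\tau\coloneqq\E T$ and $\beta\coloneqq\E[T(1-T)]$. Since $c=\int_w^u\frac{u-y}{y(1-y)}\dd y$ and $Y(1-Y)=v_0(1-T)+v_1T+\delta^2T(1-T)$, we have
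\[
c=\lambda\delta(1-\tau)\,,\qquad\frac\delta\lambda=\E[Y(1-Y)]=v_0(1-\tau)+v_1\tau+\delta^2\beta\,.
\]
These identities give $g_{u\lambda}-\delta g_u/c=\delta^2\beta/(v_1(1-\tau))$, and turn \eqref{eq:hessian} into
\[
-\frac{\delta\lambda^2}c\,\ddot\psi=\Bigl(\frac{\delta\dot u}{v_1}-\frac{\delta\beta\dot\lambda}{1-\tau}\Bigr)^2+K\dot\lambda^2\,,\qquad
K\coloneqq(2\tau-1)v_0+\frac{2\tau^2v_1}{1-\tau}+\frac{\delta^2\beta}{1-\tau}\Bigl(2\tau-\frac\beta{1-\tau}\Bigr)\,.
\]
As $(\dot u,\dot\lambda)\ne(0,0)$, it suffices to show that $K>0$. The last term of $K$ is positive because $\beta\le\tau(1-\tau)$. This settles the case $\tau\ge1/2$.

Suppose that $\tau<1/2$. Put $\rho\coloneqq\sqrt{v_0/v_1}$ and define $\xi$ by $T/(1-T)=\rho\xi$. The density of $\xi$ on $(0,\infty)$ is proportional to $1/(1+C\xi+\xi^2)$, with $C=(v_0+v_1+\delta^2)/\sqrt{v_0v_1}$. So $\xi$ and $1/\xi$ have the same law, and
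\[
2\tau=\E\Bigl[\frac{\rho\xi}{1+\rho\xi}+\frac{\rho/\xi}{1+\rho/\xi}\Bigr]=1-\E\Bigl[\frac{1-\rho^2}{1+\rho^2+\rho(\xi+1/\xi)}\Bigr]\,.
\]
Thus $\rho<1$, and $\xi+1/\xi\ge2$ gives $\tau\ge\rho/(1+\rho)$. Equivalently, $\tau^2v_1\ge(1-\tau)^2v_0$. The first two terms of $K$ therefore sum to at least $v_0>0$.
\end{proof}

\begin{lemma}\label{lem:compare}
Let $B>0$ and $p_0\in(0,1)$. Let $(w,c)$ be a random pair with $w\in[\eta,1-\eta]$ and $0\le c\le\log(1/w)$, such that $\E c\le B$ and $\E F(w,c)=F(p_0,B)<1$. Then
\[
\E F(w,\theta c)\ge F(p_0,\theta B)\qquad\text{for every }\theta\in(0,1)\,,
\]
with strict inequality unless $(w,c)=(p_0,B)$ almost surely.
\end{lemma}

\begin{proof}
Put $\bar u(\theta)\coloneqq\E F(w,\theta c)$. By concavity in $\theta$, the derivative of the integrand lies in $[0,1/\theta]$, so we may differentiate under the expectation.

By Lemma~\ref{lem:concave}, the tangent plane of $\psi$ at $(\bar u(\theta),\theta B)$ lies strictly above $\psi$ at all other points. This includes the points $(u,0)$, because the gap increases along each segment leaving the point of tangency and $\psi\ge0$. Moreover, $\partial_c\psi\ge0$, since $\psi(u,\cdot)$ is concave and positive on $(0,\infty)$. Averaging the tangent plane and using \eqref{eq:flow}, we get
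\[
\theta\bar u'(\theta)=\E\psi\bigl(F(w,\theta c),\theta c\bigr)\le\psi\bigl(\bar u(\theta),\theta B\bigr)\qquad\text{for }\theta\in(0,1)\,.
\]
Equality at any $\theta$ forces $c=B$ and $w$ to be constant, and then $w=p_0$.

Let $\pi(\theta)\coloneqq P(\bar u(\theta),\theta B)$. The last display says that $\bar u'\le B/\lambda(\pi,\theta B)$. By \eqref{eq:P} this means that $\pi'\le0$, with strict inequality outside the constant case. Since $\pi(1)=p_0$ and $\bar u(\theta)=F(\pi(\theta),\theta B)$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:monotone}]
Define $p(\gamma)\coloneqq P(\gamma,J(\gamma))$. This function is continuous, and \eqref{eq:effective} is Proposition~\ref{prop:limit}. As $\gamma\downarrow\gc$ we have $J(\gamma)\to0$, so $p(\gamma)\to\gc$ by Pinsker's inequality. Take $m$ points with $w_{ij}\ge p_*-1/m$ for $i\ne j$, uniform $\mu$, and $c_{ij}\equiv B$. Letting $m\to\infty$ gives $\Gamma(B)\ge F(p_*,B)$. Hence $p(\gamma)\ge p_*$ for $\gamma<1$, and by continuity also for $\gamma=1$.

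Fix $\gamma\in(\gc,1)$, and consider any sequence of plans with budgets tending to $J(\gamma)$ and densities tending to $\gamma$. To each plan associate the random pair that equals $(w_{ij},\min\{\bar c_{ij},\log(1/w_{ij})\})$ with probability $\mu_i\mu_j$. These pairs take values in a fixed compact set. Call any subsequential limit in distribution a \emph{limit pair at $\gamma$}. A limit pair $(w,c)$ satisfies
\begin{equation}\label{eq:limitpair}
\E c\le J(\gamma)\,,\qquad\E F(w,c)=\gamma\,,\qquad\E F(w,\theta c)\le\Gamma(\theta J(\gamma))\quad\text{for }\theta\in(0,1)\,,
\end{equation}
where the last bound comes from multiplying all $c_{ij}$ by $\theta$. Furthermore,
\begin{equation}\label{eq:constant}
\text{if $w$ is almost surely equal to a constant $z$, then $z\le p_*$.}
\end{equation}
Indeed, fix $m'$ and $\epsilon>0$, and sample $m'$ points independently according to $\mu$ from a plan far along the subsequence. With positive probability all their pairwise kernel values exceed $z-\epsilon$.

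Now let $\gc<\gamma'<\gamma$ and $\theta\coloneqq J(\gamma')/J(\gamma)$. By \eqref{eq:limitpair} and Lemma~\ref{lem:compare},
\[
F\bigl(p(\gamma'),J(\gamma')\bigr)=\gamma'\ge\E F(w,\theta c)\ge F\bigl(p(\gamma),J(\gamma')\bigr)\,,
\]
so $p(\gamma')\ge p(\gamma)$. If $p(\gamma')=p(\gamma)$, then equality holds in Lemma~\ref{lem:compare}. In that case every limit pair at $\gamma$ has $w=p(\gamma)$ almost surely, and \eqref{eq:constant} gives $p(\gamma)=p_*$. The theorem follows by continuity, with $\gamma_*\coloneqq\inf\{\gamma:p(\gamma)=p_*\}$ and $\inf\emptyset\coloneqq1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
If $\gamma>\gamma_*$, we have just seen that every limit pair at $\gamma$ has $w=p_*$ almost surely. If $\gamma<\gamma_*$, then no limit pair has constant $w$. Otherwise \eqref{eq:limitpair}, \eqref{eq:constant} and Jensen's inequality would give $\gamma\le F(p_*,J(\gamma))$, contradicting $p(\gamma)>p_*$.

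Consider the plans with budget within $\delta$ of $J(\gamma)$ and density at least $\gamma-\delta$. By compactness and the continuity of $\Gamma$, the following holds for all of them once $\delta$ is small enough. In the first case $\sum_{i,j}\mu_i\mu_j|w_{ij}-p_*|$ is at most any prescribed $\epsilon$. In the second case $\min_z\sum_{i,j}\mu_i\mu_j|w_{ij}-z|$ is bounded away from zero. By Proposition~\ref{prop:limit}, with high probability every largest $\gamma$-quasi-clique $S$ carries such a plan with uniform $\mu$. The diagonal terms contribute only $O(1/|S|)$.
\end{proof}

\subsection{The attainable pairs}
We begin with the additional constraint in Theorem~\ref{thm:pairs}(b).

\begin{lemma}\label{lem:bipartite}
If $\gc<1/2$, then $q(\gamma)\coloneqq P(2\gamma,2J(\gamma))$ is strictly increasing on $(\gc,1/2]$.
\end{lemma}

\begin{proof}
By continuity it suffices to compare $\gc<\gamma_1<\gamma_2<1/2$. For $\lambda\in[0,\infty]$, let
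\[
\phi(w,\lambda)\coloneqq\frac{D(u,w)}u\,,\qquad\text{where }u=\frac{w}{w+(1-w)\e^{-\lambda}}\,.
\]
This is the cost per edge obtained. It is continuous and vanishes at $\lambda=0$. It is strictly increasing in $\lambda$, because $D(\cdot,w)$ is strictly convex and has its minimum $0$ at $w$. For $0<\lambda<\infty$ it is strictly decreasing in $w$, because $g(\cdot,\lambda)$ in \eqref{eq:g} is strictly concave and vanishes at $0$.

Fix points $x=(x_1,\dots,x_m)$, and let $\Gamma_x(B)$ be the largest density of a plan with budget $B$ on these points. The maximum over $\mu$ and $(c_{ij})$ is attained, since we may assume that $c_{ij}\le2L$. The bound \eqref{eq:holder} also holds for $\Gamma_x$. Fix $B\in[J(\gamma_1),J(\gamma_2)]$, and put
\[
\gamma\coloneqq\Gamma_x(B)\in[\eta,\gamma_2]\,,\quad q^+\coloneqq P(2\gamma,2B)\,,\quad
q^-\coloneqq P(2\gamma-\eta,2B)\,,\quad\lambda^+\coloneqq\lambda(q^+,2B)\,.
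\]
We have $\phi(q^+,\lambda^+)=B/\gamma$ and $q^-<q^+$. So there is a unique $\lambda^-\in(0,\lambda^+)$ with $\phi(q^-,\lambda^-)=B/\gamma$. Both $\lambda^+$ and $\lambda^-$ are continuous functions of $(B,\gamma)$.

First we bound the entries $w_{ij}$. For $i\ne j$, the plan with $\mu_i=\mu_j=1/2$ and $c_{ij}=c_{ji}=2B$, and all other entries zero, shows that $\gamma\ge\frac12F(w_{ij},2B)+\frac\eta2$. For $i=j$, the same bound follows from $\gamma\ge F(w_{ii},B)$ and concavity. Hence $w_{ij}\le q^-$ for all $i,j$.

Take an optimal plan and discard the indices with $\mu_i=0$. We claim that all $\lambda_{ij}$ are at most $\lambda^-$. Let $A\coloneqq A_{\lambda^-}$ be as in Lemma~\ref{lem:optimal}, put $\alpha\coloneqq\sum_{i\in A}\mu_i$, and suppose that $\alpha<1$. For $(i,j)\notin A^2$ we have
\[
\bar c_{ij}/u_{ij}\ge\phi(w_{ij},\lambda_{ij})>\phi(w_{ij},\lambda^-)\ge\phi(q^-,\lambda^-)=B/\gamma\,.
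\]
By Lemma~\ref{lem:optimal}(b), only the rows outside $A$ pay for these pairs. Therefore
\[
\sum_{(i,j)\notin A^2}\mu_i\mu_ju_{ij}<\frac\gamma B\sum_{i\notin A}\mu_i\sum_j\mu_jc_{ij}\le(1-\alpha)\gamma\,.
\]
It follows that $\alpha>0$ and $\sum_{i,j\in A}\mu_i\mu_ju_{ij}>\alpha\gamma$. Now consider the plan on $A$ with masses $\mu_i/\alpha$ and entries $\alpha c_{ij}$. It has budget $B$, and $F(w,\alpha c)\ge\alpha F(w,c)$ shows that its density exceeds $\gamma$. This contradiction proves the claim.

Adding $t$ to every $c_{ij}$ now gives $\Gamma_x(B+t)\ge\gamma+t/\lambda^--o(t)$ as $t\downarrow0$. By \eqref{eq:P}, the continuous function $q_x(B)\coloneqq P(2\Gamma_x(B),2B)$ has lower right derivative at least
\[
2\,(\partial_uP)(2\gamma,2B)\,\bigl(1/\lambda^--1/\lambda^+\bigr)\,.
\]
This is a positive continuous function of $(B,\gamma)$ on the compact set $[J(\gamma_1),J(\gamma_2)]\times[\eta,\gamma_2]$. So $q_x(J(\gamma_2))\ge q_x(J(\gamma_1))+\epsilon$ for some $\epsilon>0$ that does not depend on $x$. Taking the supremum over $x$ gives $q(\gamma_2)\ge q(\gamma_1)+\epsilon$.
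\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
Put $J_i\coloneqq D(\gamma_i,p_i)$. We treat necessity and sufficiency in turn.

\step{Necessity}
The condition $p_1\ge p_2$ follows from Theorem~\ref{thm:monotone}, and the condition $q_1<q_2$ from Lemma~\ref{lem:bipartite}. We prove the bound in (c) for every $r\ge1$.

Put $\Delta\coloneqq\gamma_1-(1-1/r)$ and fix $B>(J_1+\log2)/\Delta$. We have $u\log(1/w)\le D(u,w)+\log2$. So in a plan with budget $J_1$, the pairs with $w_{ij}<\e^{-B}$ contribute at most $(J_1+\log2)/B<\Delta$ to the density. If the density is close enough to $\gamma_1$, then the pairs with $w_{ij}\ge\e^{-B}$ have $\mu\otimes\mu$-mass greater than $1-1/r$.

The Motzkin-Straus theorem \cite{MS} says that the ordered edges of a simple $K_{r+1}$-free graph have $\mu\otimes\mu$-mass at most $1-1/r$. So either some $w_{ii}$ is at least $\e^{-B}$, in which case we take $r+1$ copies of $x_i$, or there are $r+1$ indices with all pairwise values at least $\e^{-B}$. On these $r+1$ points, uniform $\mu$ and $c_{ij}\equiv B$ give density at least $1-1/(r+1)\ge\gamma_2$. Hence $J_2\le B$, which proves the bound. Fixing $p_1$ and letting $p_2\to0$ violates it, so $p_1\ge p_2$ is not sufficient in cases (b) and (c).

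\step{Sufficiency}
Take $r$ as given in case (a), and $r=2$ in case (b). Consider the kernel with $r$ equal blocks, value $a$ inside the blocks and value $b$ between them, where $0<a\le b<1$. Its function $J$ is
\begin{equation}\label{eq:sbm}
J_{a,b}(\gamma)=\min\Bigl\{\tfrac1rD(u,a)+\tfrac{r-1}rD(u',b)\;:\;u,u'\in[0,1],\ \tfrac1ru+\tfrac{r-1}ru'\ge\gamma\Bigr\}\,.
\end{equation}
Indeed, a plan with one point in each block and uniform $\mu$ achieves this value. Conversely, in any plan the pairs inside blocks have mass at least $1/r$. Bound $w_{ij}$ by $a$ on a portion of mass exactly $1/r$ and by $b$ on the rest, and apply Jensen's inequality to $F(a,\cdot)$ and $F(b,\cdot)$.

The expression \eqref{eq:sbm} is continuous and non-increasing in $a$ and in $b$. When it is positive, a minimizer has $u>a$ and $u'>b$, because $\partial_uD(u,w)$ vanishes only at $u=w$. So it is strictly decreasing in each parameter while it is positive.

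Put $\bar b\coloneqq1$ in case (a) and $\bar b\coloneqq q_2$ in case (b). Then $p_2<\bar b$, which in case (b) follows from $F(p_2,J_2)=\frac12F(q_2,2J_2)<F(q_2,J_2)$. Fix $b\in[p_2,\bar b)$. We have $J_{p_2,b}(\gamma_2)\le J_2$. As $a\downarrow0$, a bounded value of $D(u,a)$ forces $u\to0$. Hence $J_{a,b}(\gamma_2)$ tends to $\infty$ in case (a), and to $\frac12D(2\gamma_2,b)>J_2$ in case (b). So there is a unique $a(b)\in(0,p_2]$ with $J_{a(b),b}(\gamma_2)=J_2$, and it depends continuously on $b$.

Let $j(b)\coloneqq J_{a(b),b}(\gamma_1)$. Since $p_2\le p_1<\gamma_1$, we have $j(p_2)=D(\gamma_1,p_2)\ge J_1$. In case (a), taking $(u,u')=(a,1)$ in \eqref{eq:sbm} gives $j(b)\le\log(1/b)\to0$ as $b\uparrow1$. In case (b), taking $(u,u')=(a,\max\{2\gamma_1,b\})$ and using $q_1<q_2$ gives
\[
\limsup_{b\uparrow q_2}j(b)\le\tfrac12D\bigl(\max\{2\gamma_1,q_2\},q_2\bigr)<\tfrac12D(2\gamma_1,q_1)=J_1\,.
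\]
In both cases $j(b)=J_1$ for some $b$, by the intermediate value theorem. The resulting kernel has $\gc<\gamma_1$, because $J_1>0$, and it attains $(p_1,p_2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:clique}]
The assumption says that $p(1)=p_0$. Theorem~\ref{thm:monotone} gives the convergence and the lower bound. Theorem~\ref{thm:pairs}(a) with $(\gamma_1,\gamma_2)=(\gamma,1)$ gives every finite value. For the value $\infty$, take the block kernel above with $r$ large and $b>p_0$ so close to $1$ that $(1-1/r)b>\gamma$, and with $a=p_0^r/b^{r-1}$. It has $p(1)=p_0$ by \eqref{eq:sbm}, and $\gc>\gamma$.
\end{proof}

\end{document}
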